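# Limits of Availability-Tracking and Supermodular Approximations in Network Revenue Management

Claude

*Autonomous unpublished manuscript*

We study how much can be gained by tuning the value function approximations of Ma, Rusmevichientong, Sumida and Topaloglu, whose policy earns $1/(1+L)$ of the optimal total expected revenue when each product uses at most $L$ resources. We allow a policy to use any nondecreasing supermodular approximation and to rebuild it before every arrival with unlimited computation. For every fixed capacity $c$, we construct instances on which all such policies earn at most $L^{-1/c+o(1)}$ of the revenue of the optimal policy as $L$ grows, and we show that this exponent is attained. Under unit capacities, a second construction gives the bound $L^{-1+o(1)}$ for availability-tracking basis functions with coefficients of arbitrary sign. Thus, no choice of these basis functions or their coefficients improves the exponent in $1/(1+L)$. Both constructions have stationary arrivals and exponentially many products, and neither needs a complexity assumption. Lastly, we show that the original backward recursion, run once with any availability-tracking basis and any admissible tuning parameter, is not asymptotically optimal for $L\ge2$ when capacities and demands grow together.

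Key words: network revenue management, approximate dynamic programming, supermodularity, lower bounds

## 1. Introduction

A seller who manages a network of resources should accept a request when its revenue covers the opportunity cost of the capacity it takes. Exact opportunity costs come from a dynamic program with one state variable per resource, so they are usually estimated from an approximate value function. The designer chooses the form of the approximation and a method for fitting it. When the resulting policy has a weak guarantee, it is useful to know which of these two choices is responsible.

Ma et al. (2020) use one availability-tracking basis function per product and fit the coefficients by a backward recursion. Their policy earns at least $1/(1+L)$ of the optimum, where $L$ bounds the number of resources used by a product. Their tight example concerns one basis function and the coefficients from their recursion, so it leaves room for better tuning. They raise the questions of how to choose the basis functions and whether the approach is asymptotically optimal. In this paper, we bound what any tuning can achieve.

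**Contributions:** Our first result concerns policies that use nondecreasing supermodular approximations. This class contains nonnegative combinations of all six basis functions tested by Ma et al. (2020), nonnegative bid prices, and dynamic programming decomposition. We construct instances with all capacities equal to $c$ on which every such policy earns at most
$$20c\left(2^{O(\sqrt{\log L})}\big/L\right)^{1/c}$$
of the optimum (Theorem 3.5). The approximation may depend on the entire history, provided that it is chosen before the current request is seen. On every instance with capacities of at least $c$, some policy in the class earns $\Omega(L^{-1/c})$ of the optimum (Proposition 3.11). So the exponent is exact for every fixed $c$.

The idea is to place rare products on the nodes of a tree, so that a large revenue can only come from selling along one path. A policy that keeps few products open makes few sales. If it opens two products at the same depth, then supermodularity forces it to open their union at a higher fare. Requests for unions are much more frequent, and $c$ such sales end the opportunity to follow a path.

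Our second result allows negative coefficients, which can destroy supermodularity. Under unit capacities, availability-tracking approximations with arbitrary real coefficients can guarantee no more than $2^{O(\sqrt{\log L})}/L$ (Theorem 4.1). Our third result concerns the backward recursion itself. Under the usual scaling of capacities and demands, its limiting worst-case ratio is at most $1/L$ when it is run once, whatever the basis functions and tuning parameter (Theorem 4.4). The first two results are asymptotic in $L$, whereas the third applies to every $L\ge2$.

**Literature Review:** Talluri and van Ryzin (1998) show that bid prices can be suboptimal because opportunity costs need not be additive. Adelman (2007), Topaloglu (2009) and Zhang and Adelman (2009) develop approximations that are separable over the resources. We show that a loss of nearly $L$ can remain even when opportunity costs are only required to be subadditive. Chawla et al. (2019) study subadditive prices in a different setting, in which a buyer may split a purchase.

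Two kinds of impossibility results are known for our model. The first compares online policies with a stronger benchmark. Ma, MacRury and Zhang (2024) prove that $1/(1+L)$ is tight relative to the fluid linear program when $L$ is a prime power. Relative to the hindsight optimum and for fixed capacity $c$, Fotakis et al. (2025) obtain a ratio of order $L^{-1/c}$ with static bundle prices, and they rule out ratios above order $(L/\log L)^{-1/(c+1)}$. Fotakis et al. (2026) give a nearly tight hindsight bound for intersections of partition matroids. These bounds apply to the optimal policy as well, so they do not separate an approximate policy from it.

The second kind is computational. Deterministic arrivals capture set packing, so by Lee et al. (2024), no polynomial-time algorithm guarantees $(12+\epsilon)/L$ for large $L$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. On those instances, however, suitable availability-tracking coefficients give an optimal policy, and the only difficulty is finding them. On our instances, good coefficients do not exist. To our knowledge, no earlier result establishes this.

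Our constructions start from a set system equivalent to a family of qualitatively independent partitions. Such families were studied by Gargano et al. (1993) and Alon and Alweiss (2020), and were used for prophet inequalities by Kleinberg and Weinberg (2012) and Saxena et al. (2023). The nearly linear bound that we need is due to Fotakis et al. (2026). Lemma 3.6 is a version of their result, and we do not claim it as new. We include a short proof using the sphere argument of Behrend (1946).

**Organization:** Section 2 defines the model and the policies. Section 3 proves the bound for supermodular approximations and shows that its exponent is tight. Section 4 treats coefficients of arbitrary sign and the backward recursion. Section 5 concludes.

## 2. Problem Formulation

We use the model of Ma et al. (2020). Resource $i\in\mathcal L$ has capacity $C_i$. Product $j\in\mathcal J$ earns $r_j$ and takes one unit of each resource in $A^j$, where $|A^j|\le L$. Each period $t=1,\dots,T$ brings at most one request, independently of other periods, and this request is for product $j$ with probability $\lambda_j^t$. Arrivals are *stationary* if these probabilities do not depend on $t$.

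The state $\boldsymbol x$ lists the remaining capacities. Product $j$ is *available* if $x_i\ge1$ for all $i\in A^j$. We write $\boldsymbol e_A$ for the indicator vector of a set $A$ and $\mathsf{OPT}$ for the total expected revenue of the optimal policy. Logarithms have base two, and $[n]=\{1,\dots,n\}$.

A *greedy policy* operates as follows. At the start of period $t$, in state $\boldsymbol x$, it chooses a function $H^{t+1}$ on the states $\boldsymbol y\le\boldsymbol x$. The choice may depend on the instance, the history and private randomness, but not on the request of period $t$. The resulting opportunity costs are
$$\pi(A)=H^{t+1}(\boldsymbol x)-H^{t+1}(\boldsymbol x-\boldsymbol e_A).\tag{1}$$
An available product $j$ is *open* if $r_j>\pi(A^j)$ and closed if $r_j<\pi(A^j)$. Ties may be resolved in any way. The request is accepted exactly when its product is open.

The approximations of Ma et al. (2020) have the form
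$$H^t(\boldsymbol x)=\sum_{j\in\mathcal J}\gamma_j^t\,\varphi_j(\boldsymbol x).\tag{2}$$
The basis functions are *availability-tracking* if each $\varphi_j$ takes values in $[0,1]$, depends only on $(x_i:i\in A^j)$, vanishes when $j$ is unavailable, and equals one at full capacity. Under unit capacities, these conditions force $\varphi_j$ to be the indicator that $j$ is available.

## 3. Supermodular Approximations

Section 3.1 defines the class of policies and states the main theorem. Section 3.2 builds the set systems that we use as resources. Section 3.3 constructs and analyzes the instance. Section 3.4 gives a matching guarantee.

### 3.1 Requirements for the Approximations

We use $\vee$ and $\wedge$ for the componentwise maximum and minimum.

**Definition 3.1 (Supermodular Policies)** A greedy policy is *supermodular* if every function $H$ that it chooses is nondecreasing and satisfies $H(\boldsymbol y\vee\boldsymbol z)+H(\boldsymbol y\wedge\boldsymbol z)\ge H(\boldsymbol y)+H(\boldsymbol z)$ for all $\boldsymbol y,\boldsymbol z$.

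The next lemma is the only property of these policies that our bound uses.

**Lemma 3.2 (Subadditive Opportunity Costs)** *Under a supermodular policy, $\pi(A\cup B)\le\pi(A)+\pi(B)$ for all sets $A,B$ of resources with positive remaining capacity.*

*Proof:* Let $\boldsymbol y=\boldsymbol x-\boldsymbol e_A$ and $\boldsymbol z=\boldsymbol x-\boldsymbol e_B$. Then $\boldsymbol y\wedge\boldsymbol z=\boldsymbol x-\boldsymbol e_{A\cup B}$ and $\boldsymbol y\vee\boldsymbol z\le\boldsymbol x$. Hence $H(\boldsymbol x-\boldsymbol e_{A\cup B})\ge H(\boldsymbol y)+H(\boldsymbol z)-H(\boldsymbol x)$, which is the claim. $\square$

**Example 3.3 (Availability-Tracking Bases)** The indicator of a set $\{\boldsymbol x:\boldsymbol x\ge\boldsymbol y\}$ is nondecreasing and supermodular. If the functions $g_i$ are nonnegative and nondecreasing, then $\min_{i\in A}g_i(x_i)$ and $\prod_{i\in A}g_i(x_i)$ are nonnegative combinations of such indicators. These forms cover five of the six bases tested by Ma et al. (2020). The sixth is a multiple of
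$$\Big(\sum_{i\in A}C_i/x_i\Big)^{-1}=\int_0^\infty\prod_{i\in A}e^{-uC_i/x_i}\,du,$$
which is a mixture of products. Thus, (2) gives a supermodular policy for any of these bases and any nonnegative coefficients.

**Example 3.4 (Separable Approximations)** A sum $\sum_i v_i(x_i)$ of nondecreasing functions satisfies Definition 3.1. This covers nonnegative bid prices and dynamic programming decomposition. The definition is also preserved by adding such a sum to an approximation from Example 3.3.

**Theorem 3.5 (Limit on Performance)** *There is an absolute constant $\beta$ with the following property. For all integers $L\ge2$ and $c\ge1$, there is an instance with stationary arrivals, all capacities equal to $c$, revenues in $\{1,3\}$ and at most $L$ resources per product, on which every supermodular policy has total expected revenue at most*
$$20c\left(\frac{2^{\beta\sqrt{\log L}}}{L}\right)^{1/c}\mathsf{OPT}.$$

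### 3.2 Constructing the Resources

We need to attach a set of resources to each binary string of length at most $n$, so that two sets are disjoint exactly when one string properly extends the other. Comparing every pair of lengths bit by bit would take order $n^2$ resources per string. We reduce this number to $n^{1+o(1)}$ in two steps. Define
$$F(N)=2^{8\sqrt{\log N}+12},\qquad\Gamma(n)=4(1+\log n)\,F(2n).$$

The first step lets $N$ parties, each with its own *slot*, compare their words using shared resources.

**Lemma 3.6 (Testing Equality)** *Let $N\ge2$ be a power of two and let $w\le N$. There are sets $E(a,u)$, indexed by $N$ slots $a$ and words $u\in\{0,1\}^w$, such that*
$$E(a,u)\cap E(a',u')=\varnothing\quad\Longleftrightarrow\quad a\ne a'\text{ and }u=u'.$$
*Each set has at most $NF(N)$ elements, and their union has at most $N^2F(N)$ elements.*

*Proof:* Identify the slots with the vector space of dimension $\log N$ over the two-element field. Let $k=\lceil\sqrt{\log N}\rceil$ and $d=k+5$. The squared norm takes at most $d\,4^k$ values on the grid $\{0,\dots,2^k-1\}^d$. Therefore, some sphere centered at the origin contains at least
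$$\frac{2^{kd}}{d\,4^k}=\frac{2^{k^2}8^k}{k+5}\ge N$$
grid points. Choose distinct grid points $p_a$ on this sphere, one for each slot, and any distinct grid points $q_1,\dots,q_w$.

Every sum $q_i+p_a$ lies in $X=\{0,\dots,2^{k+1}-1\}^d$, and $|X|=2^{(k+1)(k+5)}\le NF(N)$. For $\xi\in X$, define the slot
$$y_u(\xi)=\sum_{(i,a):\;q_i+p_a=\xi}u_i\,a,$$
and set $E(a,u)=\{(\xi,\,a+y_u(\xi)):\xi\in X\}$. The size bounds are immediate. If $u=u'$, then the two sets are disjoint exactly when $a\ne a'$.

Suppose that $u\ne u'$, and let $f=a+a'$. Among the positions where $u$ and $u'$ differ, choose $i$ to maximize $\langle q_i,p_f\rangle$, and put $\xi=q_i+p_f$. Consider any representation $\xi=q_{i'}+p_{f'}$ in which $i'$ is also such a position. Then
$$\langle p_{f'}-p_f,\,p_f\rangle=\langle q_i-q_{i'},\,p_f\rangle\ge0.$$
Since $p_f$ and $p_{f'}$ have equal norms, this gives $p_{f'}=p_f$, and hence $i'=i$. Thus $y_u(\xi)+y_{u'}(\xi)=f$. Equivalently, $a+y_u(\xi)=a'+y_{u'}(\xi)$, so the two sets intersect. $\square$

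A *dyadic interval* is a set $\{pw+1,\dots,(p+1)w\}$, where $p\ge0$ is an integer and $w$ is a power of two. We write $v_I$ for the part of a string $v$ in the positions $I$. The binary expansion of $m$ partitions $[m]$ into its maximal dyadic intervals, and each of these satisfies
$$\max I\le m<\max I+|I|.\tag{3}$$

**Lemma 3.7 (Testing Prefixes)** *Let $n$ be a power of two. There are sets $R(v)$, one for each nonempty binary string of length at most $n$, such that for $|u|\le|v|$,*
$$R(u)\cap R(v)=\varnothing\quad\Longleftrightarrow\quad u\text{ is a proper prefix of }v.$$
*Each set has at most $n\Gamma(n)$ elements, and their union has at most $n^2\Gamma(n)$ elements.*

*Proof:* Consider an ordered pair $(I,J)$ of dyadic intervals in $[n]$ with the same size $w$. Say that a length $m$ *participates* in $(I,J)$ if $m\ge\max I$ and either $m\in J$ or $m<\max I+w$. At most $2w$ lengths participate.

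For each pair, take a separate copy of Lemma 3.6 with $N=2w$, and give the participating lengths distinct slots. Let $R(v)$ be the union, over the pairs in which $|v|$ participates, of the set with the slot of $|v|$ and the word $v_I$.

For each $w$, there are $(n/w)^2$ pairs. A given length participates in at most $n/w$ of them through the condition $m\in J$, and in at most $n/w$ through condition (3). Summing over the $1+\log n$ values of $w$ gives both size bounds.

If $u$ is a proper prefix of $v$, then the two strings have different slots and equal words in every copy that they share. So their sets are disjoint. If $|u|=|v|$, then they have the same slot in the copy for $(\{1\},\{|u|\})$, so their sets intersect.

In the remaining case, $|u|<|v|$ and $u_I\ne v_I$ for some maximal dyadic interval $I$ of $[\,|u|\,]$. Let $J$ be the dyadic interval of size $|I|$ that contains $|v|$. Then $|v|$ participates in $(I,J)$, and so does $|u|$ by (3). The words differ, so the sets intersect. $\square$

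### 3.3 Performance of the Supermodular Policies

Fix $c\ge1$ and an integer $K\ge\max\{2,c\}$. Let $h=\lceil2\log K\rceil$, and let $n$ be the smallest power of two with $n\ge Kh$. Take the sets $R(v)$ from Lemma 3.7, and let $\mathcal U$ be their union. The instance is as follows.

- **Resources:** There is a resource $(\rho,S)$ with capacity $c$ for each $\rho\in\mathcal U$ and each $S\subseteq[K]$ with $|S|=c-1$.
- **Regular Products:** For $s\in[K]$, each string $v$ of length $sh$ is a product in *layer* $s$, with revenue one. It uses $(\rho,S)$ if $\rho\in R(v)$ or $s\in S$.
- **Spoilers:** Each pair $\{u,v\}$ of distinct regular products in the same layer gives another product in that layer, with revenue three. It uses the resources $A^u\cup A^v$.
- **Arrivals:** Let $P=|\mathcal J|$. There are $T=KP^2$ periods. In each period, every spoiler has request probability $1/P$, and every regular product has request probability $\lambda=1/(2^hP^2)$.

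When $c=1$, the resources are simply the elements of $\mathcal U$, and $A^v=R(v)$.

A regular product uses at most $n\Gamma(n)K^{c-1}$ resources with $\rho\in R(v)$ and at most $n^2\Gamma(n)K^{c-2}$ resources with $s\in S$. Since $K\le n\le2Kh$, every product satisfies
$$|A^j|\le16h^2\,\Gamma(n)\,K^c\le2^{\beta\sqrt{\log K}}K^c\tag{4}$$
for an absolute constant $\beta$. The proof of the theorem uses three lemmas.

**Lemma 3.8 (Lower Bound on the Optimal Revenue)** *We have $\mathsf{OPT}\ge K/2$.*

*Proof:* Divide the horizon into $K$ blocks of $P^2$ periods. In block $s$, accept the first request for a regular product in layer $s$ whose string extends all strings accepted so far. Reject all other requests.

The accepted strings have disjoint sets $R(v)$ and lie in distinct layers. Therefore, at most $1+(c-1)$ of them use any resource $(\rho,S)$, and the policy is feasible. At least $2^h$ products qualify in each block, so a sale occurs in that block with probability at least $1-(1-1/P^2)^{P^2}\ge1/2$. $\square$

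**Lemma 3.9 (Bound on the Spoiler Sales)** *No feasible sequence of sales contains more than $c$ spoilers.*

*Proof:* Consider spoilers $\{u,v\}$ and $\{u',v'\}$, possibly identical, with $|u|\le|u'|$. The distinct strings $u$ and $v$ cannot both be proper prefixes of $u'$. By Lemma 3.7, some $\rho\in R(u')$ lies in $R(u)\cup R(v)$. Both spoilers then use $(\rho,S)$ for every $S$.

Suppose that $c+1$ spoilers are sold. Choose $\rho$ in this way for two of the sales, and choose $S$ to contain the layers of the other $c-1$. All $c+1$ sales use $(\rho,S)$, which exceeds its capacity. $\square$

**Lemma 3.10 (Upper Bound on Performance)** *Every supermodular policy has total expected revenue at most $1+4c$.*

*Proof:* Fix a period, and condition on the history and the set of open products. Let $\alpha$ be the probability of selling a regular product in this period, and let $\sigma$ be the probability of selling a spoiler. We claim that
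$$\alpha\le K\lambda+\sigma.\tag{5}$$

If no layer has two open regular products, then $\alpha\le K\lambda$. Otherwise, let $u$ and $v$ be open regular products in the same layer. Both are available, so the spoiler $\{u,v\}$ is available. By Lemma 3.2, its opportunity cost is at most $\pi(A^u)+\pi(A^v)\le2<3$, so it is open. In this case, $\sigma\ge1/P\ge P\lambda\ge\alpha$. This proves (5).

We now take expectations in (5) and sum over the periods. We have $K\lambda T=K^2/2^h\le1$, and at most $c$ spoilers are sold by Lemma 3.9. Thus, the expected number of regular sales is at most $1+c$. The spoilers add a revenue of at most $3c$. $\square$

**Proof of Theorem 3.5:** Let $\kappa=(L\,2^{-\beta\sqrt{\log L}})^{1/c}$, so that the claimed ratio is $20c/\kappa$. If $\kappa<2c$, then this ratio exceeds one and there is nothing to prove. Otherwise, take $K=\lfloor\kappa\rfloor$. Since $K\le L$, inequality (4) shows that each product uses at most $L$ resources. By Lemmas 3.8 and 3.10, the ratio is at most $2(1+4c)/K\le20c/\kappa$. $\square$

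### 3.4 Tightness of the Analysis

Guarantees of order $L^{-1/c}$ are known for other types of policies; see Fotakis et al. (2025). We verify that this order is attained within our class. The proof combines the scaling argument used in randomized rounding, as in Bansal et al. (2012), with the induction of Ma et al. (2020).

**Proposition 3.11 (Matching Guarantee)** *If all capacities are at least $c$, then some supermodular policy earns at least $\mathsf{OPT}/(2e\,(2L)^{1/c})$. Its approximations are fixed in advance and have the form (2), with nonnegative coefficients and availability-tracking basis functions that may vary with $t$.*

*Proof:* Let $\Lambda_j=\sum_t\lambda_j^t$, and discard products with $\Lambda_j=0$. Let $\boldsymbol z^*$ maximize $\sum_jr_jz_j$ subject to $\sum_{j:\,i\in A^j}z_j\le C_i$ and $0\le z_j\le\Lambda_j$. The expected sales of the optimal policy satisfy these constraints, so $\sum_jr_jz_j^*\ge\mathsf{OPT}$.

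Put $\delta=1/(e(2L)^{1/c})$ and $y_j^t=\delta\lambda_j^tz_j^*/\Lambda_j$. Consider an auxiliary process that independently draws at most one product in each period, drawing $j$ in period $t$ with probability $y_j^t$. Let $M_i^{t,\tau}$ count the draws in periods $t,\dots,\tau-1$ that use resource $i$. Define
$$H^t(\boldsymbol x)=\sum_{j\in\mathcal J}\sum_{\tau=t}^Tr_j\,y_j^\tau\;\mathbb P\{M_i^{t,\tau}<x_i\text{ for all }i\in A^j\}.$$

The term for product $j$ is a nonnegative combination of the indicators in Example 3.3. It depends only on the resources in $A^j$ and vanishes when $j$ is unavailable. Either it is identically zero, or dividing it by its value at $\boldsymbol C$ gives an availability-tracking basis function.

Conditioning on the draw in period $t$ gives
$$H^t(\boldsymbol x)=H^{t+1}(\boldsymbol x)+\sum_jy_j^t\Big(r_j\mathbb 1_{\{j\text{ available}\}}+H^{t+1}\big((\boldsymbol x-\boldsymbol e_{A^j})^+\big)-H^{t+1}(\boldsymbol x)\Big).$$
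The summands for unavailable products are nonpositive, and $y_j^t\le\lambda_j^t$. Hence
$$H^t(\boldsymbol x)\le H^{t+1}(\boldsymbol x)+\sum_{j\text{ available}}\lambda_j^t\,[r_j-\pi(A^j)]^+.$$
Under the greedy policy, the right side is the expected revenue in period $t$ plus the expected value of $H^{t+1}$ at the next state. By backward induction, this policy earns at least $H^1(\boldsymbol C)$.

Each $M_i^{1,\tau}$ is a sum of independent Bernoulli variables with total mean at most $\delta C_i$. Therefore,
$$\mathbb P\{M_i^{1,\tau}\ge C_i\}\le\frac{(\delta C_i)^{C_i}}{C_i!}\le(e\delta)^{C_i}\le\frac1{2L}.$$
A union bound over $A^j$ gives $H^1(\boldsymbol C)\ge\frac\delta2\sum_jr_jz_j^*$. $\square$

Together, Theorem 3.5 and Proposition 3.11 show that for fixed minimum capacity $c$, the best worst-case ratio of supermodular policies is $L^{-1/c+o(1)}$.

## 4. Extensions

We first allow negative coefficients in (2). We then examine the backward recursion under large capacities.

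### 4.1 Coefficients of Arbitrary Sign

Lemma 3.2 can fail when some coefficients are negative. We replace it with a linear identity, which requires a different instance.

**Theorem 4.1 (Limit under Arbitrary Coefficients)** *There is an absolute constant $\beta'$ with the following property. For every $L\ge2$, there is an instance with stationary arrivals, unit capacities, revenues in $\{1,3\}$ and at most $L$ resources per product, on which every greedy policy that uses approximations of the form (2), with availability-tracking basis functions and arbitrary real coefficients, has total expected revenue at most $(2^{\beta'\sqrt{\log L}}/L)\,\mathsf{OPT}$.*

Fix an integer $D\ge2$, and let $K=2^D$ and $h=2D$. Number the layers $0,\dots,K-1$, and write each with $D$ bits, most significant first. Let $Z(s)\subseteq[D]$ be the positions of the zeros of $s$. For $s<s'$, let $\ell(s,s')$ be the first position where they differ. In this position, $s$ has a zero and $s'$ has a one.

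A product is a tuple $(s,\ell,v,G)$, where $s$ is its layer, $\ell$ is its *type*, and $v$ is a string of length $(s+1)h$. There are two kinds.

- **Regular Products:** These have $\ell=0$, $G=\{v\}$ and revenue one.
- **Spoilers:** These have $\ell\in Z(s)$ and revenue three. Here $G$ is any set of at most $D$ strings of length $(s+1)h$ that contains $v$.

Call products $(s,\ell,v,G)$ and $(s',\ell',v',G')$ with $s<s'$ *compatible* if
$$v'\text{ has a prefix in }G\qquad\text{and}\qquad\ell\in\{0,\ell(s,s')\}.\tag{6}$$
Products in the same layer are never compatible. We write $j\sim k$ for this symmetric relation.

Two spoilers of the same type $\ell$ are never compatible. Indeed, both layers have a zero in position $\ell$, so $\ell\ne\ell(s,s')$.

**Lemma 4.2 (Resources for the Compatibility Relation)** *There are sets $A^j$ of size at most $K\,2^{O(\sqrt D)}$ such that $A^j\cap A^k=\varnothing$ if and only if $j\sim k$.*

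*Proof:* Let $n$ be the smallest power of two with $n\ge Kh$. We first build sets that test the prefix condition in (6), and then assemble the products.

*Step 1.* For each ordered pair $(I,J)$ of dyadic intervals in $[n]$ of the same size $w$, and each string $z$ of length $\min I-1$, take a separate copy $E_{I,J,z}$ of Lemma 3.6 with $2w$ slots. Name the slots $(\mathrm{read},a)$ and $(\mathrm{write},a)$, where $a$ is a residue modulo $w$. Write $v_{<I}$ for the part of $v$ before $I$. For a string $v$ of length $m$, define
$$Y(v)=\bigcup_{I\subseteq[m]}E_{I,\,J(I,m),\,v_{<I}}\big((\mathrm{read},m\bmod|I|),\,v_I\big),$$
where $I$ ranges over dyadic intervals and $J(I,m)$ is the dyadic interval of size $|I|$ containing $m$.

Let $G$ be a nonempty set of strings of length $m$. A position is a *fork* of $u\in G$ if it is the first position where $u$ differs from some other member of $G$. Let $\mathcal I(u,G)$ consist of the maximal dyadic intervals in $[m]$ that contain no fork of $u$. Define
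$$W(G)=\bigcup_{u\in G}\ \bigcup_{I\in\mathcal I(u,G)}\ \bigcup_{J:\,|J|=|I|}E_{I,J,u_{<I}}\big((\mathrm{write},m\bmod|I|),\,u_I\big).$$
These sets have three properties.

(a) *If $|v|\ge m$, then $W(G)\cap Y(v)=\varnothing$ exactly when $v$ has a prefix in $G$.* Read and write slots are distinct. So the part of $W(G)$ belonging to $(u,I)$ meets $Y(v)$ exactly when the first difference between $u$ and $v$ lies in $I$. If $v$ has a prefix in $G$, then any such first difference is a fork, and there is no intersection. Otherwise, choose $u\in G$ having the longest common prefix with $v$. Their first difference is not a fork, because the other string at that fork would agree with $v$ for longer. It therefore lies in some $I\in\mathcal I(u,G)$.

(b) *If $u$ is a proper prefix of $v$, then $Y(u)\cap Y(v)=\varnothing$ and $W(\{u\})\cap W(\{v\})=\varnothing$.* In any shared copy, the words agree. The two lengths both lie in $J$ in the first case, and both satisfy (3) in the second. Thus, they differ modulo $|I|$ and have distinct slots.

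(c) *We have $|Y(v)|\le n\Gamma(n)$ and $|W(G)|\le|G|^2n\Gamma(n)$.* Each interval size contributes at most $2nF(2n)$ elements to $Y(v)$. Each pair $(u,I)$ contributes at most $2nF(2n)$ elements to $W(G)$. Removing the forks of $u$ leaves at most $|G|$ runs of consecutive positions, and each run has at most two maximal dyadic intervals of each size.

*Step 2.* Take a separate copy of the whole construction in Step 1 for each triple $(\omega,a,b)$, where $\omega$ is a binary string of length less than $D$ and $a,b\in\{0,\dots,D\}$. Product $(s,\ell,v,G)$ receives the following resources for every $i\in[D]$ and $b\in\{0,\dots,D\}$, with $\omega$ equal to the first $i-1$ bits of $s$.

- If bit $i$ of $s$ is zero, it uses $W(G)$ in copy $(\omega,\ell,b)$.
- If bit $i$ of $s$ is one, it uses $Y(v)$ in copy $(\omega,b,\ell)$.

Finally, add a resource $\rho_{s,s'}$ for all $s\le s'$. Every product in layer $s'$ uses it. When $s<s'$, so does every spoiler in layer $s$ whose type is not $\ell(s,s')$. By (c), a product uses at most $K+D^3(D+1)\,n\Gamma(n)=K\,2^{O(\sqrt D)}$ resources.

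Incompatible products share a resource. If both are in layer $s$, they share $\rho_{s,s}$. If the type condition in (6) fails, they share $\rho_{s,s'}$. If the prefix condition fails, then by (a) they meet in copy $(\omega,\ell,\ell')$, where $\omega$ is the longest common prefix of $s$ and $s'$.

Conversely, consider compatible products in layers $s<s'$. The only added resource that they could share is $\rho_{s,s'}$, and the first product does not use it. In any copy that they share, $\omega$ is a common prefix of $s$ and $s'$. If it is the longest one, then (a) gives disjointness. If it is shorter, then both products use $W$ or both use $Y$, so their types are equal. Compatible products of equal type are regular, and (b) gives disjointness. $\square$

The next lemma shows that a group of spoilers can leave each product available exactly as often as a group of regular products does.

**Lemma 4.3 (Exchange Identity)** *Fix a layer $s<K-1$ and distinct strings $(v_\ell:\ell\in Z(s))$ of length $(s+1)h$. Let $G$ be the set of these strings, and put $g_\ell=(s,0,v_\ell,\{v_\ell\})$ and $b_\ell=(s,\ell,v_\ell,G)$. For every product $k$,*
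$$\sum_{\ell\in Z(s)}\mathbb 1_{\{k\sim g_\ell\}}=\sum_{\ell\in Z(s)}\mathbb 1_{\{k\sim b_\ell\}}.$$

*Proof:* If $k$ is in layer $s$, both sides vanish. If $k$ is in a lower layer, then (6) involves $g_\ell$ and $b_\ell$ only through $s$ and $v_\ell$, so the sums agree term by term.

Suppose that $k$ is in layer $s'>s$ and has string $v'$. At most one member of $G$ is a prefix of $v'$, so the left side is the indicator that $v'$ has a prefix in $G$. On the right side, only $\ell=\ell(s,s')\in Z(s)$ can contribute, and it contributes the same indicator. $\square$

**Proof of Theorem 4.1:** Give each resource in Lemma 4.2 one unit of capacity. Define $P$, $T$, $\lambda$ and the arrivals as in Section 3.3. The policy in Lemma 3.8 again shows that $\mathsf{OPT}\ge K/2$. At most one spoiler of each type can be sold, so there are at most $D$ spoiler sales.

Since the basis functions are availability indicators, every available product $j$ has
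$$\pi(A^j)=\sum_{k\text{ available}}\gamma_k^{t+1}\big(1-\mathbb 1_{\{k\sim j\}}\big).\tag{7}$$

Suppose that some layer $s<K-1$ has at least $D$ open regular products. A sale in layer $s$ would leave none of them available, and a sale in a higher layer would leave at most one. Thus, all sales so far are in lower layers.

Choose $|Z(s)|$ of these open products as the $g_\ell$ in Lemma 4.3. Each $b_\ell$ is available, because it is compatible with the same lower-layer products as $g_\ell$. By (7) and Lemma 4.3,
$$\sum_{\ell\in Z(s)}\pi(A^{b_\ell})=\sum_{\ell\in Z(s)}\pi(A^{g_\ell})\le|Z(s)|.$$
As $Z(s)$ is nonempty, some $b_\ell$ has opportunity cost at most one and is open.

Let $\alpha$ now be the conditional probability of a regular sale outside the last layer. The argument for (5) gives $\alpha\le KD\lambda+\sigma$. Since $KD\lambda T=D$, the expected number of such sales is at most $2D$. The last layer contributes at most one sale, and the spoilers contribute a revenue of at most $3D$. The ratio to $\mathsf{OPT}$ is therefore at most $2(1+5D)/K$.

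Write the size bound in Lemma 4.2 as $K\,2^{\beta_1\sqrt D}$, and let $\kappa=L\,2^{-\beta_1\sqrt{\log L}}$. If $\kappa\ge4$, take $K$ to be the largest power of two not exceeding $\kappa$. Each product then uses at most $L$ resources, and the ratio is at most $4(1+5\log L)/\kappa$. If $\kappa<4$, this bound exceeds one and holds on any instance. A large enough $\beta'$ completes the proof. $\square$

### 4.2 The Backward Recursion under Large Capacities

Ma et al. (2020) set $\gamma_j^{T+1}=0$ and compute
$$\gamma_j^t=\gamma_j^{t+1}+\lambda_j^t\Big[r_j-\theta\sum_{i\in A^j}\frac1{C_i}\sum_{k:\,i\in A^k}\gamma_k^{t+1}\Big]^+.\tag{8}$$
The tuning parameter $\theta$ is *admissible* if $\theta\ge C_i\,(\varphi_j(\boldsymbol x)-\varphi_j(\boldsymbol x-\boldsymbol e_{\{i\}}))$ for all $i$, $j$ and $\boldsymbol x$ with $x_i\ge1$. Their policy accepts in case of a tie. Proposition 3.11 shows that availability-tracking approximations can benefit from large capacities. We now show that the recursion gains almost nothing from them in the worst case.

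Fix $L\ge2$ and $\epsilon>0$ with $1/\epsilon$ an integer. There are $L$ resources, each with capacity $C$. Product 1 uses resource 1 and has revenue $r_1=1/L+\epsilon$. Product 2 uses all resources and has revenue one. Each of the first $C$ periods brings a request for product 1. Each of the remaining $C/\epsilon$ periods brings a request for product 2 with probability $\epsilon$. Increasing $C$ scales capacities and demands at the same rate.

**Theorem 4.4 (Performance under Large Capacities)** *On this instance, compute the coefficients once by (8), using any availability-tracking basis functions and any admissible $\theta$, both of which may depend on $C$. The resulting policy earns $(1/L+\epsilon)\,C$, whereas $\mathsf{OPT}\ge C-\sqrt C/2$.*

*Proof:* Let $\eta=\min\{1,\theta/C\}$ and $y^t=\eta(\gamma_1^t+\gamma_2^t)$. Removing a unit of resource 1 lowers each basis function by at most $\eta$, and the coefficients are nonnegative. Thus, the opportunity cost of product 1 in period $t$ is at most $y^{t+1}$.

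For $t>C$, we have $\gamma_1^t=0$, and (8) gives
$$y^t\le y^{t+1}+\epsilon\,[1-Ly^{t+1}]^+.$$
Going backward from $y^{T+1}=0$, the sequence increases only from values below $1/L$, and then by at most $\epsilon$. Hence $y^t\le r_1$ for $t>C$. For $t\le C$, (8) gives $y^t\le y^{t+1}+[r_1-y^{t+1}]^+$, so the same bound persists.

The policy therefore accepts all $C$ requests for product 1. It exhausts resource 1 and earns $Cr_1$.

Selling only product 2 earns $\mathbb E\min\{B,C\}$, where $B$ is binomial with mean $C$ and variance at most $C$. This quantity equals $C-\frac12\mathbb E|B-C|$, which is at least $C-\sqrt C/2$. $\square$

Letting $C\to\infty$ and then $\epsilon\to0$ gives the ratio $1/L$. Large capacities can thus improve the guarantee of this policy by a factor of at most $1+1/L$.

## 5. Conclusion

We showed that tuning availability-tracking approximations cannot improve the exponent in the guarantee of $1/(1+L)$. For nondecreasing supermodular approximations, we found the exact exponent at every fixed minimum capacity. A polynomially better guarantee requires opportunity costs under which a union of two resource sets can cost more than the two sets together.

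Several questions remain. Our bounds leave a factor of $2^{O(\sqrt{\log L})}$, so they do not exclude constant or logarithmic improvements. Theorems 3.5 and 4.1 use exponentially many products and give no information for the small values of $L$ found in airline networks. Lastly, neither theorem covers approximations that combine negative availability-tracking coefficients with separable terms.
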